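# Optimal sample size for selecting high-order interaction kernels in multi-kernel linear mixed models with independent features

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** The multi-kernel linear mixed model of Li, Lu and Wen (2020) represents interactions among omics layers by Hadamard products of kernels, and selects them through their variance components. Its asymptotic theory does not say how many individuals selection requires as the regions grow, the interaction order increases and distant regions are allowed to interact.

**Results:** We determine this number up to constant factors when the features are independent and have known laws with bounded eighth moments, bounded away from two-point laws. Consider $L\le e^p$ blocks of $p$ features, with $p$ large, and all interactions of order at most $m$, where $3\le m\le\min(p,L/2)$. Suppose that at most $k$ kernels are active, with $k$ fixed, and that their variances and the error variance are of constant order. The minimax sample size for exact selection is then of order

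$$p\log L+p^{\min\{m/2,\ \lfloor\log_2k\rfloor+1\}}.$$

At high orders, the exponent no longer depends on the order. It increases by one whenever the number of active kernels doubles, and a linear-time algorithm attains it. For fixed $L$ we also obtain the minimax rate for estimating the variance components. With interactions in the model, it is never faster than $n^{-1/3}$, whatever the value of $p$.

## 1 Introduction

Deciding which regions and molecular layers act together is a central task in multi-omics analysis. Linear mixed models (LMMs) are convenient for it, because one variance component summarizes the many small effects in a region (Speed and Balding, 2014; Weissbrod *et al.*, 2016). An interaction can be summarized in the same way by a Hadamard product of similarity matrices (Alam *et al.*, 2017; Henderson, 1985). The MKpLMM method of Li *et al.* (2020) combines such kernels with an adaptive lasso, and has selection consistency and $\sqrt n$-consistency under regularity assumptions. Its authors describe pairwise and three-way interactions, and leave out distant interactions by default because there are so many of them. In their simulations, sensitivity under the interaction model falls quickly as noise genes are added. This raises the question of how much better any selection method could do.

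The existing literature addresses several related questions. For example, minimax rates are known for variance components in clustered data (Li *et al.*, 2019), for sparse pairwise interaction coefficients (Ye and Yang, 2018) and for group selection in a Gaussian sequence model (Butucea *et al.*, 2021). Hivert *et al.* (2021) approximate the sampling variance of a pairwise epistatic component, taking account of the diagonal of its kernel. For a dense linear signal in $D$ isotropic features, about $\sqrt D$ observations are necessary and sufficient to estimate its variance (Dicker, 2014; Kong and Valiant, 2018). An interaction among $m$ blocks has $D=p^m$ coefficients, so quadratic statistics of this kind lead to the sample size $p^{m/2}$. We show that this benchmark can be improved by an arbitrarily large power of $p$.

We build on two earlier ideas. The first is that an interacting variable changes the variance of the outcome, which has been used for screening (Fan *et al.*, 2016; Paré *et al.*, 2010). Screening finds the variables that take part in some interaction, but does not show how they are grouped. The second is that a non-negative measure on few subsets is determined by its marginals of logarithmic order (Frankl and Pach, 1983; Kahle, 2010). Chen and Moitra (2018) use a related principle to learn mixtures of subcubes. To our knowledge, these ideas have not been connected to the information in an LMM, and the optimal sample size for selecting high-order kernels has not been determined.

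For independent features with known laws, and under the conditions in Section 2, we (i) prove matching lower and upper bounds for exact kernel selection, jointly in the block size, number of blocks, interaction order and signal strength, (ii) give a linear-time procedure whose sample size does not depend on the order, even when the order is as large as $p$, and (iii) find the optimal estimation rate for a fixed number of blocks and compare maximum likelihood with it. We first present the model and the theorems, and then examine their consequences. The proofs are in Appendix A.

## 2 Materials and methods

We first specify the model. We then describe the information carried by the diagonals of the kernels and use it to construct a selection procedure. Finally, we state the optimality results.

### 2.1 Linear mixed model with interaction kernels

A *block* is one omics layer in one region. Each of $n$ independent and identically distributed individuals has feature vectors $x_1,\dots,x_L\in\mathbb R^p$, one for each block. The feature laws are known and may differ between features. For a constant $M$ we assume the following.

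- **(A1)** The features $x_{\ell j}$ are independent, with mean 0, variance 1 and $Ex_{\ell j}^8\le M$.
- **(A2)** With $\gamma_{\ell j}=Ex_{\ell j}^3$, we have $\kappa_{\ell j}:=Ex_{\ell j}^4-\gamma_{\ell j}^2-1\ge1/M$.

Since $\kappa=E(x^2-\gamma x-1)^2$, it vanishes exactly for two-point laws. Gaussian features have $\kappa=2$, and standardized genotypes in Hardy–Weinberg equilibrium have $\kappa=1$.

Let $X_\ell$ be the $n\times p$ data matrix of block $\ell$, and let $K_\ell=X_\ell X_\ell^T/p$. For a non-empty $S\subseteq\{1,\dots,L\}$, let $K_S$ be the Hadamard product of the $K_\ell$ with $\ell\in S$. Put $K_\emptyset=I_n$. The outcome vector follows

$$\boldsymbol Y\mid X\sim N(0,\Sigma_\theta),\qquad \Sigma_\theta=\sum_{|S|\le m}\theta_SK_S. \tag{1}$$

This is the random-effects part of model (2) of Li *et al.* (2020), with linear kernels and with distant interactions included. We write $P_\theta$ for the joint law of $(X,\boldsymbol Y)$.

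Let $\Theta$ be the set of $\theta$ with $\theta_\emptyset\in[1,2]$ and all other entries in $[0,1]$. A non-empty set $S$ is *active* if $\theta_S>0$. Let $\Theta_k\subseteq\Theta$ contain the vectors with at most $k$ active sets, and let $\Theta_k(\rho)\subseteq\Theta_k$ contain those with $\theta_S\ge\rho$ for every active $S$.

Given $\alpha\in(0,1/4]$, the *minimax sample size* $n^*$ is the smallest $n$ for which some procedure, possibly randomized, returns exactly the active sets with probability at least $1-\alpha$ for every $\theta\in\Theta_k(\rho)$. Throughout,

$$t=\lfloor\log_2k\rfloor+1,\qquad\text{so that } 2^{t-1}\le k<2^t.$$

### 2.2 Moment-based selection procedure

Let $\phi_S=\bigotimes_{\ell\in S}x_\ell$. Under model (1), the outcome of one individual can be written as

$$Y=\sum_{S\ne\emptyset}\langle b_S,\phi_S\rangle+\epsilon,\qquad b_S\sim N(0,\theta_Sp^{-|S|}I),\quad \epsilon\sim N(0,\theta_\emptyset). \tag{2}$$

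The effects $b=(b_S)$ are shared by all individuals, who are independent given $b$. Define the realized variances $v_S=\|b_S\|^2$ and $v_\emptyset=\theta_\emptyset$. For any vector $w$ indexed by sets, put

$$u_A(w)=\sum_{S\supseteq A}w_S.$$

The quantity $u_A(v)$ is the superset importance of $A$ (Liu and Owen, 2006). To estimate it, define

$$H_\ell=\sum_{j=1}^p\frac{x_{\ell j}^2-\gamma_{\ell j}x_{\ell j}-1}{\kappa_{\ell j}},\qquad H_A=\prod_{\ell\in A}H_\ell .$$

For genotypes, $H_\ell/p$ is the inbreeding estimator based on uniting gametes (Yang *et al.*, 2011), computed within the block. Lemma 2 below shows that $E(Y^2H_A\mid b)=u_A(v)$. The cost of estimating this mean is governed by $|A|$, and not by the orders of the active interactions.

We also use $W_{\ell\ell'}=H_\ell+H_{\ell'}-2H_\ell H_{\ell'}$ for $\ell\ne\ell'$, with $W_{\ell\ell}=0$. The conditional mean of $Y^2W_{\ell\ell'}$ is zero exactly when the two blocks belong to the same active sets. In Algorithm 1, $\mathrm{MoM}_\pi$ denotes the median-of-means estimate with failure probability $\pi$ (Appendix A.1), and $\eta=\alpha2^{-k-2}$.

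> **Algorithm 1. Three-stage procedure for selecting kernels**
>
> Split the sample into $2^{k+1}$ equal batches. Each execution of Steps 1, 2.2, 2.3 and 3.1 uses a fresh batch.
>
> **1. Screen the blocks.** Set $J=\{\ell:\mathrm{MoM}_{\eta/L}(Y^2H_\ell)>\rho/4\}$. If $J$ is empty, return no sets. Otherwise, if $k=1$, return the single set $J$.
>
> **2. Group the blocks.** Set $R=J$. Repeat the following until $R$ is empty, at most $2^k-1$ times.
>
> 2.1. Draw an anchor $\ell_0$ uniformly from $R$.
>
> 2.2. Let $G$ contain the $\ell\in R$ for which the sample mean of $Y^2W_{\ell_0\ell}$ is at most $\rho/4$.
>
> 2.3. Put $\bar W_\ell=|G|^{-1}\sum_{\ell'\in G}W_{\ell\ell'}$. The group of $\ell_0$ is $\{\ell\in R:\mathrm{MoM}_{\eta/|R|}(Y^2\bar W_\ell)\le\rho/4\}$. Remove it from $R$.
>
> **3. Recover the interactions.** Let $T$ be the set of anchors.
>
> 3.1. For each $A\subseteq T$ with $|A|\le t$, compute the sample mean $\hat u_A$ of $Y^2H_A$.
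>
> 3.2. Let $\hat w$ minimize $\max_A|u_A(w)-\hat u_A|$ over non-negative vectors $w$ indexed by subsets of $T$, with at most $k$ positive entries at non-empty sets.
>
> 3.3. For each non-empty $B\subseteq T$ with $\hat w_B>\rho/4$, return the union of the groups of the anchors in $B$.

Step 2 follows the initialize-and-refine pattern used in community detection (Gao *et al.*, 2017). Here the refinement avoids a factor $\log m$ in the sample size.

### 2.3 Theoretical results

Let $d_\ell=\|x_\ell\|^2/p$ and $d_S=\prod_{\ell\in S}d_\ell$, so that $d_S$ is a diagonal entry of $K_S$. The first lemma separates the information on the diagonal from the information between individuals.

**Lemma 1.** *Under (A1), for $\theta,\theta'\in\Theta$ and $\delta=\theta-\theta'$,*

$$\mathrm{KL}(P_\theta,P_{\theta'})\le\frac n2E\Big(\sum_S\delta_Sd_S\Big)^2+\frac{n^2}2\sum_{S\ne\emptyset}\frac{\delta_S^2}{p^{|S|}}.$$

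**Lemma 2.** *Under (A1) and (A2), $E(Y^2H_A\mid b)=u_A(v)$ for every set $A$ of blocks.*

The next lemma is a stable form of a theorem of Kahle (2010). We include a proof for completeness.

**Lemma 3.** *Let $\delta$ be a real vector indexed by the subsets of a finite set $T$, with fewer than $2^s$ negative entries. Then $\|\delta\|_\infty\le C\max_{|A|\le s}|u_A(\delta)|$, where $C$ depends only on $|T|$ and $s$.*

**Theorem 1.** *Assume (A1) and (A2), and fix $k\ge1$, $a>0$ and $\alpha\in(0,1/4]$. There are positive constants $c,C,p_0$, depending only on $(k,a,\alpha,M)$, with the following property. Suppose that*

$$p\ge p_0,\qquad 1\le m\le\min(p,L/2),\qquad \log L\le p,\qquad p^{-a}\le\rho\le1,$$

*and put*

$$N=\min\Big\{\frac{p\log L}{\rho^2},\frac{\sqrt{p^m\log L}}{\rho}\Big\}+\min\Big\{\frac{p^t}{\rho^2},\frac{p^{m/2}}{\rho}\Big\}. \tag{3}$$

a. *We have $n^*\ge cN$.*

b. *If $n\ge C(p\log L+p^t)/\rho^2$, Algorithm 1 is correct with probability at least $1-\alpha$ for every $\theta\in\Theta_k(\rho)$. It uses $O(nLp)$ arithmetic operations.*

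c. *We have $n^*\le CN$.*

For estimation, define

$$r_s=\min\Big\{1,\ p^{-1/2}+\min\big(\sqrt{p^s/n},\ p^{m/2}/n\big)\Big\}.$$

**Theorem 2.** *Assume (A1) and (A2), and fix $k\ge1$, $L$ and $1\le m\le L/2$. The following hold for all $p\ge1$ and $n\ge3$, with positive constants depending only on $(k,L,M)$.*

a. *$cr_t\le\inf_{\hat\theta}\sup_{\theta\in\Theta_k}E_\theta\|\hat\theta-\theta\|_\infty\le Cr_t$.*

b. *With $g=\min(m+1,2t+2)$, we have $r_t\ge n^{-1/g}$ for every $p$. This order is attained at $p=\lceil n^{2/g}\rceil$.*

c. *Let $\tilde\theta$ maximize the likelihood over $\Theta$, and let $t'=\lfloor\log_2(k+1)\rfloor+1$. For every $\theta\in\Theta_k$, with probability at least $1-C/n$,*
$$\|\tilde\theta-\theta\|_\infty\le Cr_{t'}\log n.$$
*For a maximizer over $\Theta_k$, the same holds with $t$ in place of $t'$.*

Theorem 1 identifies the optimal sample size. For fixed $\rho$ and $m\ge3$, Equation (3) reduces to

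$$n^*\asymp p\log L+p^{\min(m/2,\,t)}. \tag{4}$$

The first term is the cost of finding the relevant blocks, and the second is the cost of deciding how they interact. The constants do not depend on $m$.

Theorem 2c shows that maximum likelihood over $\Theta$, which needs no knowledge of $k$, already exploits the diagonal information. Since $t'=t$ unless $k+1$ is a power of two, it is optimal up to a logarithm for all other $k$. Thresholding it at $\rho/2$ gives consistent selection whenever $n\to\infty$ and $r_{t'}\log n=o(\rho)$.

## 3 Results

### 3.1 The hardest interaction models

Let $1\le s\le\min(t,m)$, with $m\le\min(p,L/2)$. Choose a core $F$ of $m-s$ blocks, and $s$ disjoint pairs $(\ell_j,\ell_j')$ outside it. Adding one block from each pair to $F$ gives $2^s$ interactions of order $m$. Let $\theta$ assign variance $\rho$ to those with an even number of primed blocks, and let $\theta'$ assign variance $\rho$ to the others. Both have error variance 1.

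Each model has $2^{s-1}\le k$ active kernels, and the models have none in common. Nevertheless, their diagonals almost agree:

$$\sum_S\delta_Sd_S=\rho\,d_F\prod_{j=1}^s(d_{\ell_j}-d_{\ell_j'}).$$

The $d_\ell$ are independent, with mean 1 and variance at most $M/p$. The second moment of this expression is therefore at most $\rho^2(1+M/p)^m(2M/p)^s$. Since $m\le p$, Lemma 1 gives

$$\mathrm{KL}(P_\theta,P_{\theta'})\le C\rho^2\Big(\frac n{p^s}+\frac{n^2}{p^m}\Big), \tag{5}$$

with $C$ depending only on $k$ and $M$. Each doubling of $k$ permits one more pair, which reduces the diagonal term by another factor of order $p$.

### 3.2 The analysis of local and distant interactions

Table 1 lists the exponents given by Theorem 1.

**Table 1.** Exponent of $p$ in the minimax sample size, for fixed $\rho$ and fixed $L\ge2m$

| Active kernels | $m=2$ | $m=3$ | $m=4$ | $m=6$ | $m=8$ | $m=20$ |
|---|---|---|---|---|---|---|
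| $k=1$ | 1 | 1 | 1 | 1 | 1 | 1 |
| $k=2,3$ | 1 | 1.5 | 2 | 2 | 2 | 2 |
| $k=4,\dots,7$ | 1 | 1.5 | 2 | 3 | 3 | 3 |
| $k=8,\dots,15$ | 1 | 1.5 | 2 | 3 | 4 | 4 |
| Benchmark $m/2$ | 1 | 1.5 | 2 | 3 | 4 | 10 |

Admitting every distant interaction creates at least $\binom Lm$ candidate kernels. For fixed $\rho$ and $m\ge3$, Equation (4) shows that $L$ enters only through the additive term $p\log L$. For pairwise interactions, Equation (3) gives $n^*\asymp p\sqrt{\log L}$.

Selection can also be much easier than prediction. Suppose that a single known set $S$ of order $m$ is active. Given $X$, the outcomes depend on $b_S$ only through its projection onto a subspace of dimension at most $n$. Hence $E\|E(b_S\mid X,\boldsymbol Y)\|^2\le\theta_Sn/p^m$, and no predictor explains more than a fraction $n/p^m$ of this effect's variance in a new individual. Yet $O(p\log L)$ individuals suffice to identify $S$ when $\rho$ is fixed.

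### 3.3 The limits of the assumptions

**Root-$n$ estimation.** For $m\ge2$, Theorem 2 excludes any minimax rate faster than $n^{-1/3}$. This does not contradict the theorem of Li *et al.* (2020), which rests on regularity assumptions. It shows that a regular $\sqrt n$ theory cannot cover the present design.

This can be seen directly from the Fisher information. In direction $\delta$ it equals $\frac12E\operatorname{tr}\{(\Sigma_\theta^{-1}\Delta)^2\}$, where $\Delta=\sum_S\delta_SK_S$. Fix $\theta_{\{1\}}>0$.

- For $\Delta=K_1$, it is at most $p/(2\theta_{\{1\}}^2)$, because $K_1$ has rank at most $p$ and $\theta_{\{1\}}K_1\preceq\Sigma_\theta$.
- For $\Delta=K_1\circ K_2-I_n$, it is at most $C(n/p+n^2/p^2)$, by the calculation proving Lemma 1.

For every $p$, one of these is $O(n^{2/3})$. Any limit of the information matrix divided by $n$ is therefore singular.

**Constant diagonals.** Assumption (A2) cannot simply be dropped. For symmetric $\pm1$ features, $d_\ell=1$ and the first term of Equation (5) disappears. The Fano argument in Appendix A.3 then gives $n^*\ge c\sqrt{p^m\log L}/\rho$, even for $k=1$. The gain over the benchmark in Table 1 thus comes from the fluctuations of the kernel diagonals.

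**Very high orders.** The condition $m\le p$ is within a logarithmic factor of the largest possible range. Take Gaussian features, and compare pure noise with a single active set $S$ of order $m$, both with error variance 1. Conditioning on $b$ and $X$ bounds the total variation distance by

$$nE|\langle b_S,\phi_S\rangle|\le n\big(E\sqrt{d_1}\big)^m\le ne^{-cm/p},$$

since $E\sqrt{\chi_p^2/p}=1-1/(4p)+O(p^{-2})$. No sample size polynomial in $p$ suffices if $m/(p\log p)\to\infty$.

## 4 Discussion

We have determined the sample size needed to select a fixed number of Hadamard kernels under model (1). Two sources of information account for the answer. Covariances between individuals reveal an interaction of order $m$ at sample size $p^{m/2}$. Differences in variance between individuals reveal superset importances of order $s$ at sample size $p^s$. Because variance components are non-negative, importances up to order $\lfloor\log_2k\rfloor+1$ determine $k$ interactions. The example in Section 3.1 shows that no procedure can improve on the better of these two sources.

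Algorithm 1 does not need Gaussian effects. Its proof conditions on $b$, and uses only a bound on $E(Y^8\mid b)$ and the inequalities $\|b_S\|^2\ge\rho/2$ for active $S$. The error may have any law that is independent of the features and respects this moment bound. It can therefore absorb an intercept and covariates independent of the omics data. The lower bounds remain valid when unknown fixed effects are added.

The main limitation is the assumption of independent features with known laws. Linkage disequilibrium and dependence between layers may change the exponents. The hardest models consist of pure interactions, so a heredity constraint may also change the answer. We have not optimized the dependence of the constants on $k$ or evaluated the procedure on data. Theorem 2c concerns the unpenalized likelihood, and we leave open whether the adaptive lasso with BIC tuning attains the same thresholds.

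In summary, under (A1) and (A2), the exponent in the sample size for selecting sparse high-order interactions is set by the logarithm of their number.

## Appendix A

### A.1 Standard inequalities

We write $\|Z\|_q=(E|Z|^q)^{1/q}$. The constants $c$ and $C$ may change between occurrences, and have the dependence allowed in the statement being proved.

*Median of means* (Lugosi and Mendelson, 2019). Let $\pi\le1/2$, and take $n\ge C\log(1/\pi)$ independent copies of a variable with variance at most $V$. The median of $O(\log(1/\pi))$ batch means is within $C\sqrt{V\log(1/\pi)/n}$ of the true mean with probability at least $1-\pi$.

*Testing* (Tsybakov, 2009, Chapter 2). Suppose that a procedure identifies each of $h\ge2$ laws with probability at least $3/4$. By the inequalities of Pinsker and Fano, their largest pairwise KL divergence is at least

$$\max\{1/2,\ (3/4)\log h-\log2\}\ge c\log(2h). \tag{6}$$

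*Moments.* For independent centred variables and $q\ge2$, the Marcinkiewicz–Zygmund and Minkowski inequalities give

$$\Big\|\sum_jZ_j\Big\|_q^2\le C_q\sum_j\|Z_j\|_q^2. \tag{7}$$

Under (A1) and (A2), it follows that

$$\|H_\ell\|_4^2\le Cp,\qquad Ed_\ell^4\le1+C/p,\qquad \|\langle e,\phi_S\rangle\|_8\le C^{|S|}\|e\|. \tag{8}$$

The first bound is immediate. For the second, expand $\{1+(d_\ell-1)\}^4$ and use $E(d_\ell-1)=0$ and $\|d_\ell-1\|_4^2\le C/p$. For the third, write $\langle e,\phi_S\rangle=\sum_jx_{\ell j}f_j$, where the $f_j$ depend on the other blocks. Applying Equation (7) conditionally, and then Minkowski's inequality, bounds its squared 8-norm by $C\sum_j\|f_j\|_8^2$. Induction on $|S|$ completes the argument.

### A.2 Proofs of the lemmas

**Proof of Lemma 1.** Put $\Delta=\Sigma_\theta-\Sigma_{\theta'}$. Given $X$, the sum of the two directed KL divergences is

$$\tfrac12\operatorname{tr}(\Sigma_{\theta'}^{-1}\Delta\Sigma_\theta^{-1}\Delta)=\tfrac12\|\Sigma_\theta^{-1/2}\Delta\Sigma_{\theta'}^{-1/2}\|_F^2\le\tfrac12\|\Delta\|_F^2,$$

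because both covariance matrices dominate $I_n$. Each diagonal entry of $\Delta$ has the law of $\sum_S\delta_Sd_S$.

For $i\ne i'$, the variables $(K_\ell)_{ii'}$ are independent over $\ell$, with mean 0 and variance $1/p$. Their products over distinct sets are orthogonal, so $E\Delta_{ii'}^2=\sum_{S\ne\emptyset}\delta_S^2p^{-|S|}$. Averaging over $X$ proves the lemma. ∎

**Proof of Lemma 2.** The definitions of $\gamma$ and $\kappa$, together with independence, give

$$EH_\ell=0,\qquad E(H_\ell x_\ell)=0,\qquad E(H_\ell x_\ell x_\ell^T)=I_p.$$

Expand $Y^2$ using Equation (2), with $\epsilon$ as the term indexed by $\emptyset$. The expectation $E(\phi_S\phi_{S'}^TH_A)$ factors over blocks.

If $S\ne S'$, a block in exactly one of them contributes $Ex_\ell$ or $E(H_\ell x_\ell)$, and both vanish. If $S=S'$, a block in $A\setminus S$ contributes $EH_\ell=0$, while a block in $S$ contributes $I_p$ whether or not it lies in $A$. The term indexed by $(S,S)$ is thus $v_S$ if $A\subseteq S$, and zero otherwise. ∎

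**Proof of Lemma 3.** We show by induction that a non-zero $\delta$ with $u_A(\delta)=0$ for all $|A|\le s$ has at least $2^s$ negative entries. For $s=0$, the entries sum to zero, so one is negative.

For $s\ge1$, there are at least two non-zero entries. Choose an element $\ell$ on which their index sets differ. Put $\delta_S'=\delta_S1\{\ell\in S\}$ and $\delta''=\delta-\delta'$. Both vectors are non-zero, and their supports are disjoint. For $|A|\le s-1$ we have $u_A(\delta')=u_{A\cup\{\ell\}}(\delta)=0$, and hence $u_A(\delta'')=0$. Each vector therefore has at least $2^{s-1}$ negative entries, which completes the induction.

The vectors with $\|\delta\|_\infty=1$ and fewer than $2^s$ negative entries form a compact set. The continuous function $\max_{|A|\le s}|u_A(\delta)|$ is positive on this set, so it has a positive minimum. ∎

We will use the following consequence. If $w,w'\ge0$ each have at most $k$ positive entries at non-empty sets, then

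$$\|w-w'\|_\infty\le C\max_{|A|\le t}|u_A(w-w')|. \tag{9}$$

Indeed, by symmetry we may assume $w_\emptyset\ge w_\emptyset'$. Then $w-w'$ has at most $k<2^t$ negative entries.

### A.3 Proof of Theorem 1

Write $N=\min(N_1,N_1')+\min(N_2,N_2')$, with the four terms in the order of Equation (3).

**Part a.** Fix a core $F$ of $m-1$ blocks. For each $\ell\notin F$, consider the model with error variance 1 and a single active set $F\cup\{\ell\}$ of variance $\rho$. There are at least $L/2+1$ such models, and each pair satisfies Equation (5) with $s=1$. By Equation (6), successful selection requires

$$\rho^2(n/p+n^2/p^m)\ge c\log L.$$

Hence $n\ge c\min(N_1,N_1')$.

Next take the two models in Section 3.1 with $s=\min(t,m)$. Equations (5) and (6) give $n\ge c\min(p^s/\rho^2,N_2')$. If $s=t$, this minimum is $\min(N_2,N_2')$. If $s=m$, it is $N_2'$. Averaging the two lower bounds proves part a.

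**Part b.** Given the features, $Y$ is normal with variance $\sum_S\theta_Sd_S$. By Equation (8),

$$EY^8=105\,E\Big(\sum_S\theta_Sd_S\Big)^4\le C(1+C/p)^m\le C.$$

For an active set, $v_S/\theta_S$ has mean 1 and variance at most $2/p$. By the inequalities of Markov and Chebyshev, for $p\ge p_0$ the following holds with probability at least $1-2\eta$:

$$E(Y^8\mid b)\le C,\qquad v_S\ge\rho/2\ \text{ for every active }S. \tag{10}$$

We condition on such a $b$ for the rest of the proof. The batches are then independent, and we denote their size by $n'$. For every function $W$ of the features, the Cauchy–Schwarz inequality gives

$$\operatorname{Var}(Y^2W)\le C\|W\|_4^2. \tag{11}$$

*Screening.* The mean of $Y^2H_\ell$ is at least $\rho/2$ if $\ell$ lies in an active set, and is zero otherwise. Its variance is at most $Cp$. If $n'\ge Cp\log L/\rho^2$, all $L$ estimates have error below $\rho/4$ with probability at least $1-\eta$. Then $J$ is the union of the active sets. This settles $k=1$, so assume from now on that $k\ge2$, and hence $t\ge2$.

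*Grouping.* Call two blocks in $J$ equivalent if they belong to the same active sets. There are fewer than $2^k$ classes. By Lemma 2,

$$D(\ell,\ell'):=E(Y^2W_{\ell\ell'})=\sum_Sv_S\,\big|1\{\ell\in S\}-1\{\ell'\in S\}\big|.$$

Thus $D$ satisfies the triangle inequality, vanishes within classes, and is at least $\rho/2$ between classes.

Suppose that the earlier rounds were correct, so that $R$ is a union of classes. Let $Q$ be the class of the anchor. With probability at least $1-\eta$, we have $|Q|\ge\eta2^{-k}|R|$. Fix such an anchor, and put $\omega=p^2/(n'\rho^2)$.

The sample means in Step 2.2 have variance at most $Cp^2/n'$. By Chebyshev's inequality, a block in $Q$ is missed with probability at most $C\omega$. A block $\ell\notin Q$ is included only if its error is at least $D(\ell_0,\ell)/2$, which has probability at most $Cp^2/\{n'D(\ell_0,\ell)^2\}$. Consequently,

$$E|Q\setminus G|\le C\omega|Q|,\qquad E\sum_{\ell\in G}D(\ell_0,\ell)\le C\omega\rho|R|\le C'\omega\rho|Q|.$$

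A large constant in the sample size makes $\omega$ as small as needed. By Markov's inequality, with probability at least $1-\eta$,

$$|G|\ge|Q|/2\ge c|R|,\qquad \frac1{|G|}\sum_{\ell'\in G}D(\ell_0,\ell')\le\frac\rho{10}. \tag{12}$$

Fix such a $G$. By the triangle inequality, $E(Y^2\bar W_\ell)$ is within $\rho/10$ of $D(\ell_0,\ell)$ for every $\ell\in R$. Moreover,

$$\bar W_\ell=\frac{|G\setminus\{\ell\}|}{|G|}H_\ell+(1-2H_\ell)\,\frac1{|G|}\sum_{\ell'\in G\setminus\{\ell\}}H_{\ell'}.$$

The last sum is independent of $H_\ell$, so Equations (7) and (8) give $\|\bar W_\ell\|_4^2\le C(p+p^2/|G|)$. By Equations (11) and (12), with probability at least $1-\eta$, every squared estimation error in Step 2.3 is at most

$$\frac C{n'}\Big(p+\frac{p^2}{|R|}\Big)\log\frac{|R|}\eta\le\frac{C'(p\log L+p^2)}{n'}\le\Big(\frac\rho{10}\Big)^2.$$

The estimates are then at most $\rho/5$ on $Q$ and at least $3\rho/10$ outside $Q$. Hence the round returns exactly $Q$, with total failure probability at most $3\eta$.

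*Recovery.* Now $T$ contains one block from each class. Every active set $S$ is a union of classes, so it is determined by the non-empty set $S\cap T$. Define $w_{S\cap T}=v_S$ for active $S$ and $w_\emptyset=v_\emptyset$, with all other entries zero. Then $u_A(w)=u_A(v)$ for $A\subseteq T$.

The number of sets $A$ is bounded in terms of $k$. By Equations (8) and (11), with probability at least $1-\eta$,

$$\max_{|A|\le t}|\hat u_A-u_A(w)|\le C\sqrt{p^t/n'}.$$

Since $w$ is feasible in Step 3.2, $\max_A|u_A(\hat w-w)|$ is at most twice this bound. Equation (9) gives $\|\hat w-w\|_\infty\le C\sqrt{p^t/n'}<\rho/4$, so the output is correct.

The total failure probability is at most $\{4+3(2^k-1)\}\eta\le\alpha$. Computing all the $H_\ell$ takes $O(nLp)$ operations. Steps 1, 2 and 3.1 then take $O(nL)$ operations, using the displayed formula for $\bar W_\ell$. Step 3.2 consists of a bounded number of linear programs of bounded size. This proves part b.

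**Part c.** For low orders we use a sample-splitting version of the usual quadratic statistic. Put $m_0=2t+2a+1$.

**Lemma 4.** *Let $m\le m_0$, and condition on $b$ satisfying Equation (10). Let $\mathcal C$ be a family of non-empty sets of size at most $m$ that contains all active sets, and put $q=\log(2+|\mathcal C|)$. Two batches of size $n'\ge C(\sqrt{p^mq}+q)/\rho$ suffice to recover the active sets with probability at least $1-2\eta$.*

*Proof.* We have $E(Y\phi_S)=b_S$. By Equations (8) and (10),

$$E\{Y^2\langle e,\phi_S\rangle^2\}\le C\|e\|^2. \tag{13}$$

Let $\hat b_S$ be the mean of $Y\phi_S$ in the first batch. Put $e_S=\hat b_S/\|\hat b_S\|$, or $e_S=0$ if $\hat b_S=0$. On the second batch, estimate $\langle e_S,b_S\rangle$ by the median of means of $Y\langle e_S,\phi_S\rangle$. With probability at least $1-\eta$, all errors over $\mathcal C$ are at most $\tau=C\sqrt{q/n'}$. Select the sets whose estimates exceed $\tau$. On this event, no inactive set is selected.

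For an active set, $\langle\hat b_S,b_S\rangle$ has mean $v_S$ and variance at most $Cv_S/n'$. Also $E\|\hat b_S\|^2\le v_S+Cp^m/n'$, by Equation (13). There are at most $k$ active sets, and $n'\rho$ is large. By the inequalities of Chebyshev and Markov, with probability at least $1-\eta$ all active sets satisfy

$$\langle e_S,b_S\rangle\ge\frac{cv_S}{\sqrt{v_S+p^m/n'}}.$$

This exceeds $2\tau$ once $n'v_S\ge Cq$ and $(n'v_S)^2\ge Cp^mq$. Both follow from the assumed batch size. ∎

There are now three cases.

1. Suppose $N_1'\le N_1$. Then $p^{m/2}\le p^{3/2+a}$, so $m\le m_0$. Apply Lemma 4 to all non-empty sets of size at most $m$. Here $q\le C\log L\le C\sqrt{p^m\log L}$, so $CN_1'$ individuals suffice.
2. Suppose $N_1<N_1'$ and $N_2'\le N_2$. Then $m\le2t+2a\le m_0$. Run Step 1 of Algorithm 1, and apply Lemma 4, with fresh batches, to the non-empty subsets of $J$ of size at most $m$. When screening succeeds, $|J|\le km_0$ and $q\le C$. Thus $C(N_1+N_2')$ individuals suffice.
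3. In the remaining case, $N=N_1+N_2$ and part b applies.

In the first two cases the failure probability is at most $5\eta\le\alpha$. This proves Theorem 1. ∎

### A.4 Proof of Theorem 2

**Part b.** If $p\le n^{2/g}$, then $p^{-1/2}\ge n^{-1/g}$. Otherwise, since $g\le2t+2$ and $g\le m+1$,

$$\sqrt{p^t/n}\ge n^{t/g-1/2}\ge n^{-1/g},\qquad p^{m/2}/n\ge n^{m/g-1}\ge n^{-1/g}.$$

One of the exponents $t/g-1/2$ and $m/g-1$ equals $-1/g$, which proves attainment. The same argument shows that $r_s\ge n^{-1/2}$ for every $s\ge1$.

**Part a, lower bound.** Take the two models in Section 3.1 with $s=\min(t,m)$ and

$$\rho=c\min\{1,\sqrt{p^t/n},p^{m/2}/n\}.$$

For small $c$, their divergence is at most $1/8$ by Equation (5). When $s=m$, this uses $p^{m/2}/n\le\sqrt{p^m/n}$. Their parameters are at distance $\rho$, so the two-point argument gives a risk of at least a constant times $\rho$.

Next take a single active set $\{1\}$ with variance $1/2$ or $1/2+cp^{-1/2}$, and error variance 1. By data processing, the divergence is at most that between the two laws of $b_{\{1\}}\in\mathbb R^p$, which is $O(c^2)$. This gives a risk of order at least $p^{-1/2}$. The two bounds together give $cr_t$.

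**Part a, upper bound.** The following variance bounds hold for every $\theta\in\Theta$. Put $V=\sum_Sv_S$. Since $L$ is fixed, Equation (8) gives $E(Y^8\mid b)\le CV^4$.

For $s\in\{t,t'\}$ and $|A|\le s$, the sample mean $\hat u_A$ of $Y^2H_A$ satisfies

$$E(\hat u_A\mid b)=u_A(v),\qquad \operatorname{Var}(\hat u_A\mid b)\le CV^2p^s/n. \tag{14}$$

Alternatively, for $S\ne\emptyset$, let $\hat v_S$ be the inner product of the means of $Y\phi_S$ in two disjoint batches of size $n'=\lfloor n/2\rfloor$. Let $\Gamma=\operatorname{Cov}(Y\phi_S\mid b)$, whose operator norm is at most $CV$ by Equation (8). The conditional variance of $\hat v_S$ is $2b_S^T\Gamma b_S/n'+\operatorname{tr}(\Gamma^2)/n'^2$. Put $\hat v_\emptyset=\hat u_\emptyset-\sum_{S\ne\emptyset}\hat v_S$. Then, for all $|S|\le m$,

$$E(\hat v_S\mid b)=v_S,\qquad \operatorname{Var}(\hat v_S\mid b)\le CV^2(1/n+p^m/n^2). \tag{15}$$

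We also have $EV\le C$ and $E\|v-\theta\|_\infty\le Cp^{-1/2}$. Thus $\hat v$ has risk at most $C(p^{-1/2}+n^{-1/2}+p^{m/2}/n)$. For $\theta\in\Theta_k$, Step 3.2 applied with $T=\{1,\dots,L\}$ has risk at most $C(p^{-1/2}+\sqrt{p^t/n})$, by Equations (9) and (14). A constant estimator in $\Theta$ has risk at most 1. Since $r_t\ge n^{-1/2}$, the best of these three bounds is at most $Cr_t$.

**Part c.** We use the classical passage from tests to likelihood bounds (Le Cam, 1973). Let $(\Theta',s)$ be either $(\Theta,t')$ or $(\Theta_k,t)$, and write $r=r_s$. We may assume that $n$ is large and $r\log n<1$, since otherwise the claim is trivial. In particular, $p>\log^2n$.

If $\sqrt{p^s/n}\le p^{m/2}/n$, let $U$ be the linear map $w\mapsto(u_A(w))_{|A|\le s}$. Otherwise, let $U$ be the identity. For $\theta\in\Theta_k$ and $\theta'\in\Theta'$,

$$\|\theta'-\theta\|_\infty\le C\|U(\theta'-\theta)\|_\infty. \tag{16}$$

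For $\Theta'=\Theta_k$, this follows from Equation (9). For $\Theta'=\Theta$, it follows from Lemma 3, because $\theta'-\theta$ has at most $k+1<2^{t'}$ negative entries.

Let $\nu=3\dim\Theta+1$. We first construct a statistic $Z$ such that

$$\sup_{\theta'\in\Theta}P_{\theta'}(\|Z-U\theta'\|_\infty>\zeta)\le Cn^{-\nu},\qquad \zeta=Cr\log n. \tag{17}$$

Under $P_{\theta'}$, chi-square concentration gives $\|v-\theta'\|_\infty\le C\sqrt{\log n/p}$, and hence $V\le C$, outside an event of probability $Cn^{-\nu}$. Split the sample into $\lceil C\log n\rceil$ batches. On each, compute the statistics in Equation (14) or (15), according to the choice of $U$. Given such a $b$, the batch statistics are independent and unbiased for $Uv$, with standard deviations at most $Cr\log n$. By the inequalities of Chebyshev and Hoeffding, their coordinatewise median $Z$ satisfies Equation (17).

Let $l$ be the log-likelihood. Since every covariance matrix in the model dominates $I_n$,

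$$|\partial l/\partial\theta_S|\le(1+\|\boldsymbol Y\|^2)\operatorname{tr}K_S\quad\text{on }\Theta.$$

The sum of these bounds has expectation at most $Cn^2$. With probability at least $1-C/n$, the function $l$ is therefore $n^3$-Lipschitz for $\|\cdot\|_\infty$. Take an $n^{-3}$-net in $\Theta'$ with at most $Cn^{\nu-1}$ points. On this event, the net point $\theta^\circ$ nearest to $\tilde\theta$ satisfies $l(\theta^\circ)\ge l(\theta)-1$.

For a fixed net point $\theta'$ with $\|U(\theta'-\theta)\|_\infty>2\zeta$, a change of measure gives

$$P_\theta\{l(\theta')\ge l(\theta)-1,\ \|Z-U\theta\|_\infty\le\zeta\}\le e\,P_{\theta'}(\|Z-U\theta'\|_\infty>\zeta)\le Cn^{-\nu}.$$

Summing over the net and applying Equation (17) at $\theta$ shows that $\|U(\theta^\circ-\theta)\|_\infty\le2\zeta$ with probability at least $1-C/n$. Equation (16) then gives

$$\|\tilde\theta-\theta\|_\infty\le C\zeta+n^{-3}\le C'r\log n.$$

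This proves Theorem 2. ∎

## References

Alam,M.A. *et al.* (2017) Kernel method for detecting higher order interactions in multi-view data: an application to imaging, genetics, and epigenetics. arXiv:1707.04368.

Butucea,C. *et al.* (2021) Variable selection, monotone likelihood ratio and group sparsity. arXiv:2112.15042.

Chen,S. and Moitra,A. (2018) Beyond the low-degree algorithm: mixtures of subcubes and their applications. arXiv:1803.06521.

Dicker,L.H. (2014) Variance estimation in high-dimensional linear models. *Biometrika*, **101**, 269–284.

Fan,Y. *et al.* (2016) Interaction pursuit with feature screening and selection. arXiv:1605.08933.

Frankl,P. and Pach,J. (1983) On the number of sets in a null t-design. *Eur. J. Combin.*, **4**, 21–23.

Gao,C. *et al.* (2017) Achieving optimal misclassification proportion in stochastic block models. *J. Mach. Learn. Res.*, **18**(60), 1–45.

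Henderson,C.R. (1985) Best linear unbiased prediction of nonadditive genetic merits in noninbred populations. *J. Anim. Sci.*, **60**, 111–117.

Hivert,V. *et al.* (2021) Estimation of non-additive genetic variance in human complex traits from a large sample of unrelated individuals. *Am. J. Hum. Genet.*, **108**, 786–798.

Kahle,T. (2010) Neighborliness of marginal polytopes. *Beitr. Algebra Geom.*, **51**, 45–56.

Kong,W. and Valiant,G. (2018) Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Le Cam,L. (1973) Convergence of estimates under dimensionality restrictions. *Ann. Stat.*, **1**, 38–53.

Li,J., Lu,Q. and Wen,Y. (2020) Multi-kernel linear mixed model with adaptive lasso for prediction analysis on high-dimensional multi-omics data. *Bioinformatics*, **36**, 1785–1794.

Li,S. *et al.* (2019) Inference for high-dimensional linear mixed-effects models: a quasi-likelihood approach. arXiv:1907.06116.

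Liu,R. and Owen,A.B. (2006) Estimating mean dimensionality of analysis of variance decompositions. *J. Am. Stat. Assoc.*, **101**, 712–721.

Lugosi,G. and Mendelson,S. (2019) Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.*, **19**, 1145–1190.

Paré,G. *et al.* (2010) On the use of variance per genotype as a tool to identify quantitative trait interaction effects: a report from the Women's Genome Health Study. *PLoS Genet.*, **6**, e1000981.

Speed,D. and Balding,D.J. (2014) MultiBLUP: improved SNP-based prediction for complex traits. *Genome Res.*, **24**, 1550–1557.

Tsybakov,A.B. (2009) *Introduction to Nonparametric Estimation*. Springer, New York.

Weissbrod,O. *et al.* (2016) Multikernel linear mixed models for complex phenotype prediction. *Genome Res.*, **26**, 969–979.

Yang,J. *et al.* (2011) GCTA: a tool for genome-wide complex trait analysis. *Am. J. Hum. Genet.*, **88**, 76–82.

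Ye,C. and Yang,Y. (2018) High-dimensional adaptive minimax sparse estimation with interactions. arXiv:1804.02482.
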